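\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\def\isp{\text{ISP}}
\def\cp{\text{CP}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Ex post regulation of off-network pricing\\ with many content providers and mixed strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator who lets an Internet service provider (ISP) charge content providers (CPs) may fix the payment either before or after the providers announce their prices. Altman, Hanawal and Sundaresan showed, for two CPs with linear demand and under a concavity assumption, that the second (\emph{ex post}) scheme has a pure Nash equilibrium only when one CP is strong enough to shut out the other. We determine all pure equilibria for any number of CPs and any revenue sharing weights, without the concavity assumption. Demand may be any linear demand for substitutes with a symmetric, positive definite and irreducible sensitivity matrix. We then allow mixed strategies, requiring finite expected utilities. Call a CP dominant if its monopoly price leaves no rival able to sell at a profit. If there is a dominant CP, a mixed equilibrium exists for all weights, even when no pure one does. For equal weights, and for unequal weights that satisfy an explicit inequality, we prove the converse: without a dominant CP there is no mixed equilibrium at all. For two CPs we settle the existence of mixed equilibria for all weights. An example with three CPs shows that rivals can be served together when the inequality fails. For comparison, we also find all pure equilibrium demands of the first (\emph{ex ante}) scheme.
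\end{abstract}

\noindent{\bf Keywords:} network neutrality, off-network pricing, proportional sharing, mixed equilibrium

\section{Introduction}

In a neutral network, a content provider (CP) pays for its own connection to the Internet and owes nothing to the Internet service provider (ISP) of its users. Under \emph{off-network pricing} this last-mile ISP also collects a side payment from the CP. Altman, Hanawal and Sundaresan \cite{AHS} proposed two ways for a regulator to set the side payment. Under \emph{ex ante} regulation it is fixed before the ISP and the CPs choose the prices they charge to users. Under \emph{ex post} regulation it is fixed afterwards, so that the revenue from each content is divided between the ISP and the CP in a prescribed proportion.

With one CP, \emph{ex post} regulation gives the two providers the same objective, and users pay less than under \emph{ex ante} regulation. With competing CPs the objectives differ. A price cut on one content draws demand away from the others, which matters to the ISP but not to the CP making the cut. Users see only the sum of the two prices, so each provider can undo the other's choice. The main result of \cite{AHS} on this game, their Theorem 4, concerns two CPs and assumes that the ISP's utility is strictly concave where both demands are positive. It states that a pure equilibrium exists exactly when one CP's advertising revenue is large enough relative to the other's, and that the weaker CP then has no demand.

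This leaves open what happens with more CPs, and what happens without concavity. It also leaves open whether the missing equilibrium reappears once providers may randomize. One might expect that it does, since utilities are continuous. But prices are unbounded in this model, so Glicksberg's theorem \cite{Glicksberg} does not apply. We shall see that in a large class of markets randomization does not help.

\subsection{Related works on regulated side payments}

The two regulation games first appeared in \cite{AHS10}, whose treatment of the \emph{ex post} game was corrected in \cite{AHS}. Altman, Legout and Xu \cite{ALX} study both timings for a single CP when users react differently to the two prices. They observe that the two first order conditions of the \emph{ex post} game are then incompatible, and that one price is driven to its lower bound. Hanawal and Altman \cite{HA} apply the two timings to competing ISPs and one passive CP. These works consider pure strategies. For the \emph{ex post} game with competing CPs, we know of no result stronger than \cite[Th.~4]{AHS}.

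A second line of work concerns linear demand when some products are priced out of the market. We use the extension of linear demand by a complementarity problem, as developed by Soon, Zhao and Zhang \cite{SZZ}, Farahat and Perakis \cite{FP}, and Federgruen and Hu \cite{FH}. The last of these papers proves that ordinary price competition with this demand has a pure equilibrium. Cumbul and Vir\'ag \cite{CV} show that an inactive firm on the verge of entry can create a continuum of equilibria, an effect that reappears in our \emph{ex ante} result. In these papers each product is priced by one firm, so the conflict described above does not arise. Finally, arguing from the extreme points of the supports of mixed strategies is a familiar device in price competition; see for example \cite{KS}.

\subsection{Objective and Contributions}

Our objective is to find out when the \emph{ex post} game has an equilibrium. We allow any number of CPs and unequal price sensitivities.

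Theorem \ref{thm:pure} gives all pure equilibria for all sharing weights, and contains \cite[Th.~4]{AHS} (with one constant corrected). Theorem \ref{thm:mixed}, our main result, treats mixed strategies. It shows that a dominant CP is sufficient for an equilibrium for all weights, and necessary under condition (V) below, which includes equal weights. The necessity proof uses a joint increase of all the ISP's prices whose effect can be bounded no matter which contents are in demand. Theorem \ref{thm:two} decides existence for two CPs without condition (V). In particular, wherever \cite[Th.~4]{AHS} rules out pure equilibria, there are no mixed equilibria either. We do not decide existence when there are at least three CPs, none is dominant, and (V) fails.

Section \ref{sec:many} gives the model and the results for any number of CPs, starting with a short characterization of the \emph{ex ante} equilibria (Theorem \ref{thm:exante}). Section \ref{sec:two} treats two CPs and gives an example with three. Section \ref{sec:discussion} is a discussion. The proofs of the theorems are in the appendices.

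\section{The Case of Any Number of Content Providers}
\label{sec:many}

There is one ISP and a set $N=\{1,\ldots,n\}$ of CPs, with $n\ge2$. The parameters are listed below. Prices are per unit demand, and inequalities between vectors are componentwise.

\begin{center}
\begin{tabular}{c|p{4.6in}}
\hline\hline
Parameter & Description\\ \hline\hline
$p^s_i$ & The ISP's price to users for content $i$; any real number.\\
$p^c_i$ & The price of CP $i$ to users; any real number.\\
$p^a_i$ & Advertising revenue of CP $i$; $p^a_i\ge0$.\\
$p^d_i$ & Side payment from CP $i$ to the ISP.\\
$D$, $A$ & Demand intercepts, $D>0$, and matrix of price sensitivities.\\
$d_i$ & Demand for content $i$.\\
$U_{\isp}$ & The ISP's utility, $\sum_i d_i\,(p^s_i+p^d_i)$.\\
$U_{\cp,i}$ & The utility of CP $i$, $d_i\,(p^c_i+p^a_i-p^d_i)$.\\
$\gamma_i$ & The ISP's weight against CP $i$; $0<\gamma_i<1$ and $\Gamma=\mathrm{diag}(\gamma_1,\ldots,\gamma_n)$.\\
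\hline\hline
\end{tabular}
\end{center}

\subsection{Demand function}

When all demands are positive, the demand vector is $D-A(p^s+p^c)$. We assume throughout that $A$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. Irreducibility means that the market does not split into independent submarkets. The matrix $M=(m_{ij})=A^{-1}$ then has positive entries. Set
\[
\bar p=MD,\qquad v=\bar p+p^a,\qquad y=\bar p-p^s-p^c,\qquad x=v-y .
\]
Here $\bar p$ is the price vector at which all demands just vanish, and $y$ is the discount from $\bar p$. The quantity $x_i=p^s_i+p^c_i+p^a_i$ is the total revenue per unit of content $i$. Note that $v>0$.

For arbitrary prices, the demand $d=d(y)$ is the maximizer of $y^Td-\frac12d^TMd$ over $d\ge0$. Equivalently, it is the unique solution of
\begin{equation}
\label{eqn:lcp}
d\ge0,\qquad \hat y:=Md\ge y,\qquad \hat y_i=y_i\ \text{ whenever } d_i>0 .
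\end{equation}
We say that CP $i$ is \emph{served} if $d_i>0$. Multiplying $d_i$ by $\sqrt{m_{ii}}$ and dividing the prices of content $i$ by $\sqrt{m_{ii}}$ changes no utility. We may therefore assume that
\[
m_{ii}=1,\qquad 0<m_{ij}<1\quad(i\ne j).
\]
For nonempty $S\subseteq N$, we write $B^S=(M_{SS})^{-1}$. This is the sensitivity matrix when the served set is $S$.

The model of \cite{AHS}, which we call the \emph{uniform model}, has (before rescaling) $D_i=D_0$, $A_{ii}=\alpha$ and $A_{ij}=-\beta$, with $\alpha>(n-1)\beta>0$. Their general demand function evaluates the linear formula after lowering the prices of unserved contents to the level at which those demands are exactly zero. It thus solves (\ref{eqn:lcp}) and agrees with ours. In the uniform model, up to a common factor in $v$,
\begin{equation}
\label{eqn:uniform}
m_{ij}=\theta:=\frac{\beta}{\alpha-(n-2)\beta}\quad(i\neq j),\qquad v_i=\frac{D_0}{\alpha-(n-1)\beta}+p^a_i .
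\end{equation}

\subsection{Timing of actions}

In the \emph{ex ante} game:
\begin{enumerate}
\item The regulator announces $p^d$.
\item The ISP chooses $p^s$ and each CP $i$ chooses $p^c_i$, all at the same time.
\item Users demand $d(y)$.
\end{enumerate}
In the \emph{ex post} game:
\begin{enumerate}
\item The ISP chooses $p^s$ and each CP $i$ chooses $p^c_i$, all at the same time.
\item Users demand $d(y)$.
\item The regulator applies the sharing rule $p^d_i=\gamma_i(p^c_i+p^a_i)-(1-\gamma_i)p^s_i$.
\end{enumerate}
As in \cite{AHS}, the sharing rule is applied at all prices, so losses are shared in the same proportions as gains. With $R_i=x_id_i$, the \emph{ex post} utilities are $U_{\cp,i}=(1-\gamma_i)R_i$ and
\begin{equation}
\label{eqn:W}
U_{\isp}=\sum_i\gamma_iR_i=W(d),\qquad W(d):=\sum_i\gamma_id_i\big(v_i-(Md)_i\big).
\end{equation}

Let $e_i$ be the $i$th unit vector. The \emph{monopoly of CP $i$} is the outcome $d=(v_i/2)e_i$. It occurs exactly when
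\begin{equation}
\label{eqn:monopoly}
y_i=v_i/2\qquad\text{and}\qquad y_j\le m_{ij}v_i/2\quad\text{for all }j\ne i .
\end{equation}
We call CP $i$ \emph{dominant} if
\begin{equation}
\label{eqn:dominant}
v_j\le m_{ij}v_i/2\quad\text{for all }j\ne i .
\end{equation}
This says that no rival can enter the monopoly of CP $i$ and earn positive revenue. At most one CP is dominant.

The results below have the following implications for a regulator.
\begin{enumerate}
\item \emph{Ex ante} regulation always admits a pure equilibrium with nonzero demand.
\item No pure equilibrium under \emph{ex post} regulation serves two CPs, whatever the weights.
\item If all CPs are given the same weight and none is dominant, \emph{ex post} regulation has no equilibrium even in mixed strategies.
\item If some CP is dominant, a mixed equilibrium always exists, but very unequal weights can destroy the pure ones.
\end{enumerate}

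\subsection{Ex ante regulation}

In \cite{AHS}, equilibria that serve all CPs or none are studied for every $n$, and the other equilibria for $n=2$. The following statement covers every served set.

\begin{thm}
\label{thm:exante}
Fix any $p^d$. For a vector $d\ge0$, put
\[
c^*=v-2Md,\qquad S=\{i:d_i>0\},\qquad T=S\cup\{j:c^*_j\le0\}.
\]
\begin{itemize}
\item The vector $d$ is the demand at a pure Nash equilibrium of the ex ante game if and only if
\begin{equation}
\label{eqn:exante}
B^S_{ii}\,c^*_i\le d_i\le B^T_{ii}\,c^*_i\qquad\text{for all }i\in S .
\end{equation}
\item One such vector is the maximizer of $v^Td-d^TMd-\sum_id_i^2/(2A_{ii})$ over $d\ge0$, and it is nonzero.
\end{itemize}
\end{thm}

See Appendix \ref{app:exante} for a proof.

\medskip
\emph{Remarks}: 1) For $S=N$ the two bounds coincide. In the uniform model we recover the equilibrium of \cite[Th.~3]{AHS}.

2) For $n=2$, every $(d_1,0)$ with $v_1/3\le d_1\le v_1/(3-m_{12}^2)$ and $2m_{12}d_1\ge v_2$ is an equilibrium demand. The list in \cite[App.~A.2]{AHS} contains only $d_1=v_1/3$. At the other points CP 2 is on the verge of entry, as in \cite{CV}.

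\subsection{Ex post regulation: Pure strategies}

Let $V_i=\max\{W(d):d\ge0,\ d_i=0\}$ be the most that the ISP can earn without CP $i$.

\begin{thm}
\label{thm:pure}
Consider the ex post game with any $n\ge2$ and any weights.
\begin{itemize}
\item A pure Nash equilibrium exists if and only if some CP $i$ is dominant and
\begin{equation}
\label{eqn:switch}
\gamma_iv_i^2/4\ge V_i .
\end{equation}
The pure equilibria are then exactly the profiles that satisfy (\ref{eqn:monopoly}).
\item For a dominant CP $i$, condition (\ref{eqn:switch}) holds if $\gamma_j\le4\gamma_i$ for all $j$. It also holds if $H=\Gamma A+A\Gamma$ is positive semidefinite.
\end{itemize}
\end{thm}

See Appendix \ref{app:pure} for a proof.

\medskip
\emph{Remarks}: 1) In the uniform model with $p^a_1\ge p^a_2\ge\cdots\ge p^a_n$, a dominant CP exists if and only if
\begin{equation}
\label{eqn:threshold}
p^a_1\ \ge\ \frac2\theta\,p^a_2+\Big(\frac2\theta-1\Big)\frac{D_0}{\alpha-(n-1)\beta}.
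\end{equation}
Our $H$ is then a positive multiple of the matrix $H$ of \cite{AHS}, and their Theorem 4 is the case in which $n=2$ and $H$ is positive definite. The threshold printed there has $D_0$ in place of $D_0/(\alpha-\beta)$. Carrying out the substitution indicated in their proof gives (\ref{eqn:threshold}), and we read their theorem with this correction.

2) For $n=2$ with CP 1 dominant, (\ref{eqn:switch}) reads $\gamma_1v_1^2\ge\gamma_2v_2^2$. Taking $v_2=m_{12}v_1/2$ and $m_{12}$ close to 1 shows that the factor 4 cannot be increased.

\subsection{Ex post regulation: Mixed strategies}

A mixed strategy is a Borel probability distribution on a player's prices. Players randomize independently, though the ISP may correlate its own $n$ prices. Utilities are bounded above, so their expectations are defined in $[-\infty,\infty)$. By a \emph{mixed equilibrium} we mean a Nash equilibrium in such strategies at which all expected utilities are finite. This only excludes profiles with an infinite expected loss. We assume nothing about supports, atoms or densities.

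Our condition on the weights is the following.
\begin{quote}
(V)\quad Some CP $k$ with $\gamma_k=\min_j\gamma_j$ is served at the discount vector $y=\Gamma v$.
\end{quote}
It always holds when the weights are equal, because $\Gamma v>0$ forces $d(\Gamma v)\neq0$. It also holds whenever $A\Gamma v>0$.

\begin{thm}
\label{thm:mixed}
Consider the ex post game with any $n\ge2$.
\begin{itemize}
\item[(a)] If CP $i$ is dominant then, for all weights, there is a mixed equilibrium whose outcome is almost surely the monopoly of CP $i$.
\item[(b)] Suppose that (V) holds. Then the following are equivalent: a mixed equilibrium exists; a pure equilibrium exists; some CP is dominant. In every mixed equilibrium the outcome is almost surely the monopoly of the dominant CP.
\end{itemize}
\end{thm}

See Appendix \ref{app:mixed} for a proof.

\medskip
\emph{Remarks}: 1) In the uniform model, (\ref{eqn:lcp}) gives $d_j(y)=[y_j-z]_+/(1-\theta)$, where $[t]_+=\max\{t,0\}$ and $z$ solves $(1-\theta)z=\theta\sum_j[y_j-z]_+$. Hence (V) says that some CP $k$ of least weight satisfies
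\[
(\alpha-(n-1)\beta)\,\gamma_kv_k>\beta\sum_j[\gamma_jv_j-\gamma_kv_k]_+ .
\]
For any given weights, this holds when $\beta$ is small enough.

2) In part (a) the excluded CPs spread their prices over a long interval, so the ISP cannot tell what to charge in order to profit from their content. If CP $i$ is dominant and $\gamma_jv_j^2>\gamma_iv_i^2$ for some $j$, then a mixed equilibrium exists but a pure one does not. This happens on a set of parameters with nonempty interior. Thus (b) is false without a condition on the weights.

3) The idea behind (b) is to combine the ISP's lowest price for content $k$ with the prices used by CP $k$. Optimality for the CP forces the resulting total price never to exceed the monopoly price. Optimality for the ISP then forces it to equal the monopoly price. So CP $k$ cannot randomize, and it would cut its price if it ever shared the market.

\section{The Case of Two Content Providers with Arbitrary Weights}
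\label{sec:two}

For two CPs we can dispense with (V). Write $\theta=m_{12}$. One new kind of outcome appears, a lottery between the two monopolies, and it requires
\begin{equation}
\label{eqn:tie}
\gamma_1v_1^2=\gamma_2v_2^2\qquad\text{and}\qquad\theta(\gamma_1+\gamma_2)\ge2\sqrt{\gamma_1\gamma_2}.
\end{equation}

\begin{thm}
\label{thm:two}
Consider the ex post game with $n=2$ and any weights.
\begin{itemize}
\item A mixed equilibrium exists if and only if some CP is dominant or (\ref{eqn:tie}) holds.
\item In every mixed equilibrium the outcome is almost surely one of the two monopolies. Unless (\ref{eqn:tie}) holds, it is almost surely the monopoly of the dominant CP.
\end{itemize}
\end{thm}

See Appendix \ref{app:two} for a proof.

\medskip
\emph{Remarks}: 1) The second condition in (\ref{eqn:tie}) says that $H$ is not positive definite. Under the hypotheses of \cite[Th.~4]{AHS}, therefore, mixed strategies add no equilibrium outcomes.

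2) With two CPs, or under (V), rivals are never served together. This does not extend to three CPs with arbitrary weights, as we show next.

\begin{proposition}
\label{prop:three}
In the uniform model take $n=3$, $\theta=1/2$, $v=(6,1,1)$ and $\gamma=(\frac1{30},\frac9{10},\frac9{10})$. There is a mixed equilibrium in which CPs 2 and 3 are both served, at a profit, with probability $1/2$.
\end{proposition}

\begin{proof}
Let the CPs charge zero, and let the ISP choose $y=(3,\frac32,\frac32)$ or $y=(-3,\frac12,\frac12)$ with equal probabilities. The demands in these two states are $(3,0,0)$ and $(0,\frac13,\frac13)$, and each gives the ISP $3/10$. CP 1 is dominant and
\[
V_1=\tfrac9{10}\max_{d_2,d_3\ge0}(d_2+d_3-d_2^2-d_3^2-d_2d_3)=\tfrac3{10}.
\]
By Lemma \ref{lem:max}, both choices are optimal for the ISP.

Let CP 1 cut its price by $t\in\mathbb R$. In any state $R_1\le9$. If $t\le3$, it remains unserved in the second state. If $t>3$, then $R_1=9-t^2<0$ in the first state. In neither case does it gain.

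Let CP 2 cut its price by $t\in\mathbb R$. By Lemma \ref{lem:demand}, in the first state $R_2\le-[t]_+/2$. In the second state $x_2=\frac12-t$ and $d_2\le[\frac13+\frac43t]_+$, so $R_2\le\frac16+[t]_+/3$. Hence CP 2 does not gain, and by symmetry neither does CP 3.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The failure of \emph{ex post} regulation found in \cite{AHS} is not caused by having only two CPs, by uniform price sensitivities, or by the restriction to pure strategies. When the regulator treats all CPs alike, an equilibrium exists only in markets where one CP already excludes all the others at its monopoly price. \emph{Ex ante} regulation, in contrast, always has an equilibrium with nonzero demand.

Unbounded prices are essential to the nonexistence. Suppose that the regulator adds a floor on each $p^c_i$, in the spirit of the boundary solution of \cite{ALX}. Let every CP charge its floor, and let the ISP induce a maximizer of $W$. Each served CP then has $x_i>0$ and $d_i\le B^S_{ii}x_i$, by (\ref{eqn:stationary}) below. By Lemma \ref{lem:demand}, raising its price by $t>0$ gives $R_i\le(x_i+t)[d_i-tB^S_{ii}]_+\le x_id_i$. An unserved CP stays unserved if it raises its price. So a pure equilibrium exists for all parameters, but it is the outcome that the ISP likes best.

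One existence question remains open: $n\ge3$, no dominant CP, and weights that violate (V). Proposition \ref{prop:three} shows that rivals can be served together once (V) fails, so our method does not extend directly.

\appendix

\section{Properties of the Demand Function}
\label{app:demand}

We use the following standard fact \cite[Ch.~6]{BP}. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, and the inverse is entrywise positive if the matrix is irreducible.

For $S\subseteq N$ and $i\in N$ put $u^{S,i}=B^SM_{Si}$. Vectors indexed by a subset are padded with zeros. In particular $u^{\emptyset,i}=0$, and $u^{S,i}=e_i$ if $i\in S$.

\begin{lemma}
\label{lem:matrix}
\begin{itemize}
\item[(a)] The off-diagonal entries of $B^S$ are nonpositive, and $u^{S,i}\ge0$.
\item[(b)] For $i\in S$ we have $B^Se_i=B^S_{ii}\,(e_i-u^{S\setminus\{i\},i})$, and $u^{S\setminus\{i\},i}\neq0$ if $|S|\ge2$. The number $B^S_{ii}$ is nondecreasing in $S$ and lies in $[1,A_{ii}]$.
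\item[(c)] $(Mu^{S,i})_j\le m_{ij}$ for all $j$, with equality if $j\in S$, and strictly if $j=i\notin S$. In particular, $m_{il}m_{lj}\le m_{ij}$ for all $i,j,l$.
\end{itemize}
\end{lemma}

\begin{proof}
With $C=N\setminus S$, block inversion gives
\[
B^S=A_{SS}-A_{SC}A_{CC}^{-1}A_{CS},\qquad M_{CC}-M_{CS}B^SM_{SC}=A_{CC}^{-1}.
\]
The matrix $A_{CC}^{-1}$ is nonnegative and has a positive diagonal. The first identity gives the signs of the entries of $B^S$. The second gives (c) for $i,j\in C$. If $i$ or $j$ is in $S$, equality in (c) is immediate. The last claim of (c) is the case $S=\{l\}$.

The formula in (b) is block inversion of $M_{SS}$. Together with the signs of $B^S$, it shows that all the vectors $u$ are nonnegative. They are nonzero for nonempty sets because $M$ has positive entries. Finally, $1/B^S_{ii}$ is the minimum of $z^TMz$ over vectors $z$ supported in $S$ with $z_i=1$. This gives the monotonicity, and the extreme values are attained at $S=\{i\}$ and $S=N$.
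\end{proof}

\begin{lemma}
\label{lem:demand}
The map $d(\cdot)$ is Lipschitz and piecewise linear. Given $y$, let $d=d(y)$, let $S$ be the served set, and let $\bar S=\{j:y_j=\hat y_j\}$.
\begin{itemize}
\item[(a)] For $i\in S$ and small $t>0$, $d(y+te_i)=d+tB^Se_i$ and $d(y-te_i)=d-tB^{\bar S}e_i$.
\item[(b)] For any $i$ and small $t>0$, $d(y-tMe_i)=d-tu^{S,i}$.
\item[(c)] There is a threshold $\tau_i\ge0$, a continuous function of $(y_j)_{j\ne i}$, such that CP $i$ is served if and only if $y_i>\tau_i$. We have $\hat y_i=\max\{y_i,\tau_i\}$. As a function of $y_i$, the vector $d$ is constant on $(-\infty,\tau_i]$. On $[\tau_i,\infty)$, $d_i$ is concave and
\[
y_i-\tau_i\le d_i\le\min\{y_i,\ A_{ii}(y_i-\tau_i)\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The vector $d(y)$ is the projection of $Ay$ on the nonnegative orthant in the norm defined by $M$, and $d_S=B^Sy_S$. This gives the first statement. By Lemma \ref{lem:matrix}, each vector proposed in (a) and (b) satisfies (\ref{eqn:lcp}) for small $t$. Indeed, for the first, $\hat y_j$ increases by $tu^{S,j}_i\ge0$ when $j\notin S$. For the second, the new demands on $\bar S\setminus S$ are $-tB^{\bar S}_{ji}\ge0$, and the constraints outside $\bar S$ are slack. For the third, use Lemma \ref{lem:matrix}(c).

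For (c), let $\tilde d$ maximize $y^Td-\frac12d^TMd$ subject to $d\ge0$ and $d_i=0$, and put $\tau_i=(M\tilde d)_i$. Then $\tilde d$ solves (\ref{eqn:lcp}) if and only if $y_i\le\tau_i$, so $d_i>0$ for $y_i>\tau_i$. In that range, (a) shows that the other demands are nonincreasing in $y_i$. The served set therefore shrinks, and the right derivative $B^S_{ii}\in[1,A_{ii}]$ of $d_i$ is nonincreasing. Also $y_i=(Md)_i\ge d_i$.
\end{proof}

We write $\partial_h$ for the one-sided derivative with respect to $y$ in direction $h$, and $\partial_i$ for $\partial_{e_i}$. Lemma \ref{lem:demand} gives $R_i\le v_i^2/4$ and, for $i\in S$,
\begin{equation}
\label{eqn:cp-derivative}
\partial_iR_i=B^S_{ii}x_i-d_i .
\end{equation}
Since $B^S_{ii}\ge1$ and $y_i=(Md)_i$, it follows that
\begin{equation}
\label{eqn:cp-monotone}
\partial_iR_i\ge x_i-d_i=(v_i-2y_i)+\sum_{j\ne i}m_{ij}d_j\qquad\text{if }i\in S\text{ and }y_i\le v_i/2 .
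\end{equation}
Thus $R_i$ is nondecreasing in $y_i$ on $(-\infty,v_i/2]$, and strictly increasing on the part of this interval where CP $i$ is served.

\section{Proof of Theorem \ref{thm:exante}}
\label{app:exante}

Put $c=p^c+p^a-p^d$. A profile is determined by the pair $(c,y)$, and every pair occurs. The ISP's utility is $(v-c-y)^Td=(v-c)^Td-d^TMd$, and the ISP can induce any $d\ge0$ by choosing $y=Md$. So it has no profitable deviation if and only if
\begin{equation}
\label{eqn:ea-isp}
c\ge c^*,\quad\text{with equality on }S.
\end{equation}
A price cut of $t$ by CP $j$ changes $(c_j,y_j)$ to $(c_j-t,y_j+t)$. By Lemma \ref{lem:demand}(c), an unserved CP $j$ has no profitable deviation if and only if
\begin{equation}
\label{eqn:ea-out}
y_j+c_j\le\hat y_j .
\end{equation}
For a served CP $i$, the two one-sided derivatives in Lemma \ref{lem:demand}(a) give the necessary condition
\begin{equation}
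\label{eqn:ea-in}
B^S_{ii}c_i\le d_i\le B^{\bar S}_{ii}c_i .
\end{equation}
This is also sufficient. It implies $c_i>0$, and concavity gives $d_i(y+te_i)\le d_i[1+t/c_i]_+$ for all $t$. The utility after the cut is thus at most $d_i(c_i^2-t^2)/c_i$ if $|t|\le c_i$, and at most 0 otherwise.

At an equilibrium, any $j\in\bar S\setminus S$ has $c^*_j\le c_j\le0$ by (\ref{eqn:ea-isp}) and (\ref{eqn:ea-out}). Hence $\bar S\subseteq T$, and (\ref{eqn:exante}) follows from (\ref{eqn:ea-in}) and Lemma \ref{lem:matrix}(b). Conversely, suppose (\ref{eqn:exante}) holds, so that $c^*_i>0$ on $S$. Take $c_j=[c^*_j]_+$ for all $j$, $y_j=(Md)_j$ on $T$, and $y_j=(Md)_j-c_j$ outside $T$. Then $d(y)=d$ and $\bar S=T$, and (\ref{eqn:ea-isp})--(\ref{eqn:ea-in}) hold.

The maximizer in the second item satisfies $d_i=A_{ii}c^*_i$ on $S$ and $c^*_j\le0$ outside $S$. So $T=N$ and (\ref{eqn:exante}) holds. It is nonzero because $v>0$. \qed

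\section{Proof of Theorem \ref{thm:pure}}
\label{app:pure}

Let $\gamma_{\min}$ be the least weight. For $d\ge0$ we have
\begin{equation}
\label{eqn:coercive}
W(d)\le(\Gamma v)^Td-\gamma_{\min}\,d^TMd,\qquad d^TMd\ge(Md)_j^2\quad\text{for all }j,
\end{equation}
the second by the Cauchy--Schwarz inequality. So $W$ attains its maximum on the orthant and on each of its faces. At a maximizer with support $S$, the first order conditions are $\gamma_jx_j=(M\Gamma d)_j$ for $j\in S$, where $x_j=v_j-(Md)_j$. Therefore
\begin{equation}
\label{eqn:stationary}
x_i>0\quad\text{and}\quad\gamma_id_i=\sum_{j\in S}B^S_{ij}\gamma_jx_j\le\gamma_iB^S_{ii}x_i\qquad(i\in S).
\end{equation}
By Lemma \ref{lem:matrix}(a,b), the last inequality is strict if $|S|\ge2$.

\begin{lemma}
\label{lem:max}
If CP $i$ is dominant, then $\max_{d\ge0}W(d)=\max\{\gamma_iv_i^2/4,\ V_i\}$.
\end{lemma}

\begin{proof}
Let $d^0=(v_i/2)e_i$, so that $W(d^0)=\gamma_iv_i^2/4$. At $d^0$,
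\begin{equation}
\label{eqn:gradient}
\frac{\partial W}{\partial d_i}=0,\qquad\frac{\partial W}{\partial d_j}=\gamma_j\Big(v_j-\frac{m_{ij}v_i}2\Big)-\frac{\gamma_im_{ij}v_i}2<0\quad(j\ne i).
\end{equation}
Let $d$ be a maximizer with $d_i>0$. The point $d^0+t(d-d^0)$ is feasible for $t\in[0,1+\varepsilon]$ and some $\varepsilon>0$. The quadratic $g(t)=W(d^0+t(d-d^0))$ has an interior maximum at $t=1$, so it is concave and $g'(0)\ge0$. By (\ref{eqn:gradient}), $d_j=0$ for all $j\ne i$. Hence $d=d^0$.
\end{proof}

Consider a pure equilibrium. The ISP can induce any demand vector, so $d$ maximizes $W$, and $d\ne0$. If $|S|\ge2$, then (\ref{eqn:cp-derivative}) and (\ref{eqn:stationary}) show that every served CP gains from a small price cut. Hence $S=\{i\}$ for some $i$, the outcome is the monopoly of CP $i$, and (\ref{eqn:switch}) holds. Every other CP $j$ has threshold $\tau_j=m_{ij}v_i/2$. It can earn positive revenue if and only if it can choose $y_j\in(\tau_j,v_j)$. So CP $i$ is dominant.

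Conversely, suppose that CP $i$ is dominant and that (\ref{eqn:monopoly}) and (\ref{eqn:switch}) hold. The other CPs cannot gain, as just shown. CP $i$ cannot gain because $R_i\le v_i^2/4$. The ISP cannot gain, by Lemma \ref{lem:max}. This proves the first item.

Now let CP $i$ be dominant, and let $d$ attain $V_i$. Every served content has positive revenue by (\ref{eqn:stationary}). If all $\gamma_j\le4\gamma_i$, then (\ref{eqn:dominant}) and (\ref{eqn:coercive}) give
\[
V_i\le4\gamma_i(v^Td-d^TMd)\le4\gamma_i\Big(\frac{v_i}2(Md)_i-(Md)_i^2\Big)\le\frac{\gamma_iv_i^2}4 .
\]
If $H$ is positive semidefinite, then $W$ is concave, since its Hessian is $-MHM$. By (\ref{eqn:gradient}), $d^0$ is then a global maximizer. \qed

\section{Proof of Theorem \ref{thm:mixed}}
\label{app:mixed}

We take the ISP's action to be $\sigma=\bar p-p^s$ and the action of CP $i$ to be $\xi_i=-p^c_i$, so that $y=\sigma+\xi$. Larger actions are lower prices.

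\subsection{Proof of part (a)}

Let $\sigma=(v_i/2)e_i$ and $\xi_i=0$. Let $\xi_j$, for $j\ne i$, be independent and uniform on $[-L,0]$, where
\[
L\ge\sum_{j\ne i}\frac{\gamma_jv_j}{4\gamma_i(1-m_{ij}^2)} .
\]
The outcome is the monopoly of CP $i$, which gives that CP its largest possible utility. Any other CP $j$ has $\tau_j=m_{ij}v_i/2\ge v_j$ and cannot earn positive revenue.

Fix any action of the ISP. Then $y_i$ is deterministic, and so is $r=\big[v_i/2-[y_i]_+\big]_+$. Since $d_i\le[y_i]_+$, we have $R_i\le v_i^2/4-r^2$. If $j\ne i$ is served, Lemma \ref{lem:matrix}(c) gives
\[
y_j-m_{ij}\hat y_i=\sum_l(m_{jl}-m_{ji}m_{il})d_l\ge(1-m_{ij}^2)d_j .
\]
Using dominance and $\hat y_i\ge[y_i]_+$, we get
\[
x_j\le m_{ij}(v_i/2-\hat y_i)-(1-m_{ij}^2)d_j\le r-(1-m_{ij}^2)d_j .
\]
Hence $R_j\le r^2/(4(1-m_{ij}^2))$. Moreover $R_j>0$ requires $0<y_j<v_j$, which has probability at most $v_j/L$. Therefore
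\[
\E U_{\isp}\le\gamma_i\Big(\frac{v_i^2}4-r^2\Big)+\frac{r^2}L\sum_{j\ne i}\frac{\gamma_jv_j}{4(1-m_{ij}^2)}\le\frac{\gamma_iv_i^2}4 ,
\]
and the ISP cannot gain. \qed

\subsection{Structure of mixed equilibria}

In this subsection the weights are arbitrary. Fix a mixed equilibrium $(\sigma,\xi)$. A \emph{best response} is a pure action that attains the player's equilibrium utility. By Fubini's theorem, almost every action that a player uses is a best response. Let $\bar\sigma_i=\esssup\sigma_i$.

\begin{lemma}
\label{lem:regular}
\begin{itemize}
\item[(a)] There is $K<\infty$ such that, for all $j$, $\xi_j\le K$ almost surely and $s_j\le K$ for every best response $s$ of the ISP.
\item[(b)] For each $i$, the ISP has a best response $s$ with $s_i=\bar\sigma_i$.
\item[(c)] $\E\,\partial_hU_{\isp}(s+\xi)\le0$ for every best response $s$ and every $h$. Also $\E\,\partial_iR_i(\sigma+\xi)\le0$ for every $i$.
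\item[(d)] If the outcome is almost surely the monopoly of CP $i$, then CP $i$ is dominant.
\end{itemize}
\end{lemma}

\begin{proof}
(a) As the action of CP $j$ tends to $+\infty$, $R_j\to-\infty$ pointwise, by Lemma \ref{lem:demand}(c). Since $R_j$ is bounded above, Fatou's lemma gives $\E R_j\to-\infty$. So the best responses of CP $j$ are bounded above. By (\ref{eqn:coercive}), $U_{\isp}\le C-\frac12\gamma_{\min}[y_j]_+^2$ for a constant $C$. So $\E U_{\isp}(s+\xi)\to-\infty$ as $s_j\to\infty$, uniformly in the other coordinates.

(b) Take best responses whose $i$th coordinates tend to $\bar\sigma_i$. If another coordinate $s_j$ is below $-K$, raise it to $-K$. This changes no demand, since $y_j\le0$ before and after. The sequence is now bounded. By Fatou's lemma, any of its limit points is a best response.

(c) Finite expected utility and (\ref{eqn:coercive}) give $\E\|d\|^2<\infty$. Each $R_j=d_j(v_j-(Md)_j)$ is quadratic in $d$, and $d$ is Lipschitz in $y$. So the difference quotients for steps in $(0,1]$ are bounded by a constant times $1+\|d\|$. No player gains by translating its strategy, and dominated convergence gives the claim.

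(d) Any CP $j\ne i$ earns 0 and has $\tau_j=m_{ij}v_i/2$ almost surely. If $\tau_j<v_j$, it can choose an action $t$ with $\tau_j<\bar\sigma_j+t<v_j$. Then $R_j\ge0$ almost surely and $R_j>0$ with positive probability, a contradiction.
\end{proof}

The deviation of the ISP that we use most is the price increase $tMe_i$. Suppose that $S\ne\emptyset$, and put $u=u^{S,i}$ and $\gamma_S=\min_{j\in S}\gamma_j$. By Lemma \ref{lem:demand}(b),
\[
\partial_{-Me_i}U_{\isp}=\sum_{j\in S}\gamma_j(m_{ij}d_j-u_jx_j)=\sum_{j\in S}\gamma_j(m_{ij}d_j+u_jy_j)-u^T\Gamma v .
\]
The terms $m_{ij}d_j$ and $u_jy_j$ are nonnegative. Furthermore $\sum_jm_{ij}d_j=\hat y_i$ and $u^Ty=M_{iS}B^Sy_S=\hat y_i$. Hence, whether or not CP $i$ is served,
\begin{equation}
\label{eqn:key}
\partial_{-Me_i}U_{\isp}\ \ge\ 2\gamma_S\,\hat y_i-(u^{S,i})^T\Gamma v .
\end{equation}

Call CP $i$ an \emph{anchor} if the following holds for every best response $s$ of the ISP, with $y=s+\xi$:
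\begin{quote}
if $\hat y_i\ge v_i/2$ almost surely, then almost surely CP $i$ is served and $y_i=v_i/2$.
\end{quote}

\begin{lemma}
\label{lem:anchor}
Let CP $i$ be an anchor, and let $G$ be the event $\{\sigma_i=\bar\sigma_i\}$. Then $\xi_i$ is deterministic and $\P(G)>0$. Almost surely, the outcome is the monopoly of CP $i$ on $G$, and CP $i$ is unserved outside $G$.
\end{lemma}

\begin{proof}
We first show that CP $i$ has positive utility. For every best response $s$, the event $\tau_i\le v_i/2$ has positive probability. Otherwise $\hat y_i\ge\tau_i>v_i/2$ almost surely, and the anchor property would have CP $i$ served at $y_i=v_i/2<\tau_i$. Now let CP $i$ play $3v_i/4-\bar\sigma_i$. Then $R_i\ge0$ almost surely. Also $R_i>0$ when $\sigma_i>\bar\sigma_i-v_i/4$ and $\tau_i\le v_i/2$, an event of positive probability. So the equilibrium utility of CP $i$ is positive.

It follows that CP $i$ is served with positive probability at each of its best responses $t$. If $t<v_i/2-\bar\sigma_i$, then the action $v_i/2-\bar\sigma_i$ is strictly better, by the monotonicity noted after (\ref{eqn:cp-monotone}). Thus
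\[
\bar\sigma_i+\xi_i\ge v_i/2\quad\text{almost surely.}
\]
Apply the anchor property to the best response in Lemma \ref{lem:regular}(b). It gives $\xi_i=v_i/2-\bar\sigma_i$ almost surely.

So in equilibrium $y_i\le v_i/2$ almost surely, with equality exactly on $G$. Then $\partial_iR_i\ge0$ almost surely: this is (\ref{eqn:cp-monotone}) when CP $i$ is served, and follows from $x_i>0$ when it is not. By Lemma \ref{lem:regular}(c), $\partial_iR_i=0$ almost surely. By (\ref{eqn:cp-monotone}), whenever CP $i$ is served, $y_i=v_i/2$ and no other CP is served. As CP $i$ is served with positive probability, $\P(G)>0$. Finally, the anchor property shows that it is served almost surely on $G$.
\end{proof}

\subsection{Proof of part (b)}

Let $k$ be as in (V), and put $\nu=d(\Gamma v)$. Then $\nu_k>0$, $M\nu\ge\Gamma v$ and $(M\nu)_k=\gamma_kv_k$. For every $S$ not containing $k$, Lemma \ref{lem:matrix}(a,c) gives
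\[
(u^{S,k})^T\Gamma v\le(Mu^{S,k})^T\nu<\sum_jm_{kj}\nu_j=\gamma_kv_k .
\]
Hence
\[
\delta:=\gamma_kv_k-\max_{S\not\ni k}(u^{S,k})^T\Gamma v>0 .
\]

1. \emph{CP $k$ is an anchor.} If $\hat y_k\ge v_k/2$, then $S\ne\emptyset$. Since $\gamma_S\ge\gamma_k$, (\ref{eqn:key}) gives
\[
\partial_{-Me_k}U_{\isp}\ge\gamma_k(2\hat y_k-v_k)+\delta\,\mathbf 1\{k\notin S\}.
\]
If $\hat y_k\ge v_k/2$ almost surely at a best response, both terms on the right are nonnegative. By Lemma \ref{lem:regular}(c), both vanish almost surely. This is the anchor property.

2. \emph{Every best response of the ISP serves CP $k$ with positive probability.} Let $k\in S$ and $u=u^{S\setminus\{k\},k}$. By Lemma \ref{lem:matrix}(b), $d_k=B^S_{kk}(y_k-u^Ty)$. Since $\gamma_j\ge\gamma_k$ and $y_j>0$ on $S$,
\begin{align*}
\partial_kU_{\isp}&=B^S_{kk}\big(\gamma_kx_k-u^T\Gamma x\big)-\gamma_kd_k\\
&\ge B^S_{kk}\big(\delta-\gamma_k(y_k-u^Ty)\big)-\gamma_kd_k\ \ge\ \delta-2\gamma_kd_k .
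\end{align*}
Put $\varepsilon=\delta/(2\gamma_kA_{kk})$. By Lemma \ref{lem:demand}(c), whatever the other discounts are,
\begin{equation}
\label{eqn:entry}
U_{\isp}\text{ is constant in }y_k\text{ on }(-\infty,\tau_k]\text{ and strictly increasing on }[\tau_k,\tau_k+\varepsilon].
\end{equation}
Suppose that at a best response $s$ we have $g:=\esssup(y_k-\tau_k)\le0$. Increase $s_k$ by $\varepsilon-g$. Afterwards $y_k-\tau_k\le\varepsilon$ almost surely, and $y_k-\tau_k>0$ with positive probability. By (\ref{eqn:entry}) the ISP strictly gains, a contradiction.

3. By step 1 and Lemma \ref{lem:anchor}, CP $k$ is almost surely unserved outside $G$. The event $G$ depends only on $\sigma$, so step 2 gives $\P(G)=1$. The outcome is therefore almost surely the monopoly of CP $k$, and CP $k$ is dominant by Lemma \ref{lem:regular}(d).

4. It remains to show that a dominant CP yields a pure equilibrium. By part (a) a mixed equilibrium exists, so by step 3 the dominant CP is $k$. By (\ref{eqn:entry}), no maximizer of $W$ has $d_k=0$, so $V_k<\max W$. Lemma \ref{lem:max} now gives (\ref{eqn:switch}), and Theorem \ref{thm:pure} applies. \qed

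\section{Proof of Theorem \ref{thm:two}}
\label{app:two}

We keep the notation of Appendix \ref{app:mixed}. Label the CPs so that $\gamma_1\le\gamma_2$, and fix a mixed equilibrium. By (\ref{eqn:key}),
\begin{equation}
\label{eqn:key-two}
\partial_{-Me_1}U_{\isp}\ge
\begin{cases}
\gamma_1(2\hat y_1-v_1)&\text{if }1\in S,\\
\gamma_2(2\hat y_1-\theta v_2)&\text{if }S=\{2\}.
\end{cases}
\end{equation}

1. \emph{If $v_1>\theta v_2$, then CP 1 is an anchor.} When $\hat y_1\ge v_1/2$, the first bound in (\ref{eqn:key-two}) is nonnegative and the second is positive. The claim follows from Lemma \ref{lem:regular}(c).

2. \emph{If $v_1\le\theta v_2$, then CP 2 is an anchor.} Fix a best response at which $\hat y_2=\max\{y_2,\theta[y_1]_+\}\ge v_2/2$ almost surely. Since $y_1$ and $y_2$ are independent, either $\theta y_1\ge v_2/2$ almost surely or $y_2\ge v_2/2$ almost surely. In the first case both bounds in (\ref{eqn:key-two}) are positive, contrary to Lemma \ref{lem:regular}(c). So $y_2\ge v_2/2$ almost surely.

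Let $f(t)=t(v_2-t)$ and $F=\E f(y_2)$. This is finite because $y_2$ is bounded. Using $\hat y_2=d_2+\theta d_1\ge y_2\ge v_2/2$, we get
\begin{equation}
\label{eqn:total}
R_1+R_2=f(\hat y_2)+(v_1-\theta v_2)d_1-(1-\theta^2)d_1^2\le f(y_2)-(1-\theta^2)d_1^2 .
\end{equation}
For $y_2>0$ put $\phi(y_1,y_2)=d_2/y_2\in[0,1]$. This ratio is nondecreasing in $y_2$, because $d_2$ has slope at least 1 wherever it is positive. Since $f$ changes sign from positive to negative at $v_2$,
\[
R_2=f(y_2)\,\phi(y_1,y_2)\le f(y_2)\,\phi(y_1,v_2).
\]
By independence, $\E R_2\le\kappa F$ with $\kappa=\E\phi(y_1,v_2)\in[0,1]$. Now $U_{\isp}=\gamma_1(R_1+R_2)+(\gamma_2-\gamma_1)R_2$, so (\ref{eqn:total}) gives
\[
\E U_{\isp}\le\max\{0,\gamma_2F\}-\gamma_1(1-\theta^2)\,\E d_1^2 .
\]
The ISP can obtain $\gamma_2F$ by changing $s_1$ to $-K$, and it can obtain 0 by playing $(-K,-K)$. Hence $d_1=0$ and $S=\{2\}$ almost surely. Then (\ref{eqn:key}) with $i=2$ and Lemma \ref{lem:regular}(c) give $\E(2y_2-v_2)\le0$. So $y_2=v_2/2$ almost surely, as required.

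3. \emph{Necessity.} Let $i$ be an anchor, $j$ the other CP, and $G$ the event of Lemma \ref{lem:anchor}. If $\P(G)=1$, the outcome is almost surely the monopoly of CP $i$, and CP $i$ is dominant by Lemma \ref{lem:regular}(d).

Suppose that $\P(G)<1$. Almost every action of the ISP earns $\gamma_iv_i^2/4$ in expectation. Outside $G$ all of this comes from content $j$, and on $G$ we have $R_j=0$. So CP $j$ has positive utility.

We claim that $\xi_j$ is deterministic. Suppose it is not. Let $\bar\xi=\esssup\xi_j$, and let $\bar s$ be the essential supremum of $\sigma_j$ outside $G$. CP $j$ is unserved on $G$, so independence gives $\sigma_j+\bar\xi\le\tau_j=\theta v_i/2$ almost surely on $G$. Let $t<\bar\xi$ be a best response of CP $j$. It is served with positive probability, necessarily outside $G$. If $t<v_j/2-\bar s$, a small increase of $t$ changes nothing on $G$ and gives a strict gain outside $G$, by (\ref{eqn:cp-monotone}). Hence $t\ge v_j/2-\bar s$. Since $\P(\xi_j<\bar\xi)>0$, it follows that
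\begin{equation}
\label{eqn:lower-j}
\xi_j\ge v_j/2-\bar s\quad\text{almost surely.}
\end{equation}
For almost every action $s$ outside $G$ with $s_j>\bar s-v_j/2$, we then have $y_j>0$, and so $S=\{j\}$, almost surely. By (\ref{eqn:key}) and Lemma \ref{lem:regular}(c), $s_j+\E\xi_j\le v_j/2$. Taking the essential supremum gives $\E\xi_j\le v_j/2-\bar s$. With (\ref{eqn:lower-j}) this makes $\xi_j$ constant, a contradiction.

Both CPs thus use pure strategies, so the demand almost surely maximizes $W$. On $G$ it is the monopoly of CP $i$. Outside $G$ it has $d_i=0$, and so it is the monopoly of CP $j$. Both monopolies therefore maximize
\[
W(d)=\gamma_1v_1d_1+\gamma_2v_2d_2-\gamma_1d_1^2-\gamma_2d_2^2-\theta(\gamma_1+\gamma_2)d_1d_2 .
\]
Their values are equal, and $W$ is not strictly concave. These two statements are (\ref{eqn:tie}).

4. \emph{Sufficiency.} A dominant CP gives an equilibrium by Theorem \ref{thm:mixed}(a). Suppose that (\ref{eqn:tie}) holds. Put $w=\sqrt{\gamma_1}\,v_1=\sqrt{\gamma_2}\,v_2$ and $q=\sqrt{\gamma_1}\,d_1+\sqrt{\gamma_2}\,d_2$. For $d\ge0$ we have $W(d)\le wq-q^2\le w^2/4$, so both monopolies maximize $W$.

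Let $\xi=0$, and let the ISP play $(v_1/2,-v_2/2)$ or $(-v_1/2,v_2/2)$ with equal probabilities. Both actions are optimal for the ISP. If CP 1 deviates to $t\le v_1/2$, it stays unserved in the second state. If it deviates to $t>v_1/2$, then $R_1=v_1^2/4-t^2<0$ in the first state. Since $R_1\le v_1^2/4$ in each state, neither deviation is profitable. The same holds for CP 2. \qed

\end{document}
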